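# Double-Parallel Monte Carlo for Nonsmooth Likelihoods with Bounded Scores: Growing Dimension and Sharp Limits on the Number of Subsets

Claude

*Autonomous unpublished manuscript*

The double-parallel algorithm of Liang (2016) and Xue and Liang (2019) replaces a posterior based on $n$ observations by a mixture of $k$ recentred subset posteriors. Its theory compares first and second moments, in fixed dimension, for Laplace-regular likelihoods. We bound the error of the same algorithm in total variation and in Wasserstein distance. The log-likelihood may have kinks, be non-concave and be misspecified, and the dimension $p$ may grow. We assume i.i.d. data, a compact convex parameter space, a nondegenerate score that is bounded by $O(\sqrt p)$ and Lipschitz in mean, a smooth and well-conditioned expected loss, and a log-Lipschitz prior.

The error vanishes on the posterior scale if $k^2p^3=o(n)$. Under further moment and smoothness conditions, $k^2p^2=o(n)$ suffices. In neither condition can $o$ be replaced by $O$. In a correctly specified Laplace model with $p^3+k^2p=o(n)$, the first limit on $k$ is necessary up to a factor $\log k$, however the subset posteriors are recentred.

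## 1. Motivation

Theorem 1 of Liang (2016) concerns a smooth functional of the parameter and subsets of size $m=n/k$. It states that the mixture reproduces the posterior mean with squared error $O(m^{-2})$ and the posterior variance with error $o(n^{-1})$. It also states that the two distributions are asymptotically equally far from the true value. Three questions remain.

- Is the mixture close to the posterior as a distribution, and at what rate?
- How many subsets can be used when the dimension is large?
- Does the method work without Laplace regularity? That condition asks for six derivatives and excludes quantile regression, Huber regression and Laplace errors.

The last question has a difficulty specific to this algorithm. Raising a subset likelihood to the power $k$ magnifies each kink $k$ times. The resulting posterior has width $n^{-1/2}$, but its location is random on the much larger scale $m^{-1/2}$. Its shape therefore depends on a few observations in a small window chosen by the data, which local asymptotic normality does not describe.

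## 2. Split and merge: earlier work

- **Smooth likelihoods in fixed dimension.** Consensus Monte Carlo (Scott et al., 2016) averages subset draws. WASP (Srivastava et al., 2018) takes a barycenter of powered subset posteriors. Li, Srivastava and Dunson (2017) treat linear functionals under three derivatives. They obtain Wasserstein error $o_P(m^{-1/2})$, and $o_P(n^{-1/2})$ with no limit on $k$ if the subset estimators are unbiased. Wu and Robert (2017) also average recentred posteriors. Shyamalkumar and Srivastava (2020) rescale them too, and prove their result for bounded $k$ under Laplace regularity.
- **Nonsmooth losses.** Volgushev, Chao and Cheng (2019) average quantile regression point estimates. In fixed dimension they show that $k=o(\sqrt n/\log n)$ is sufficient and $k=o(\sqrt n)$ is necessary, and they also treat growing dimension. Zhao and Tang (2026) give total variation bounds for subsampling approximations to nonsmooth Gibbs posteriors.
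- **A single posterior.** Gaussian limits for nonsmooth losses are proved by Chernozhukov and Hong (2003). Katsevich (2023) reaches $p^2=o(n)$ for smooth generalized linear models.

Our proofs use the leave-one-out, or cavity, method (Talagrand, 2011; see Sáenz and Sur, 2026, for posteriors), chaining, and the smoothing argument of Esseen (1966). The use of the log-Sobolev inequality to control a Gaussian approximation follows Kasprzak, Giordano and Broderick (2025).

## 3. Data Parallel

Let $X_1,\dots,X_n$ be i.i.d. with law $P$, and let $\Theta\subset\mathbb R^p$ be compact and convex. Let $\ell(\theta,x)$ be a negative log-likelihood or any other loss, and let $\pi$ be the prior density. Split the indices, without looking at the data, into $k$ sets $I_1,\dots,I_k$ of size $m$. The full and subset posteriors on $\Theta$ are

$$\Pi(d\theta)\propto e^{-\sum_{i\le n}\ell(\theta,X_i)}\pi(\theta)\,d\theta,\qquad \Pi_j(d\theta)\propto e^{-k\sum_{i\in I_j}\ell(\theta,X_i)}\pi(\theta)\,d\theta .$$

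Write $\mu$ and $\mu_j$ for their means, and put $\hat\mu=k^{-1}\sum_j\mu_j$. The algorithm translates each $\Pi_j$ by $\hat\mu-\mu_j$ and returns the equally weighted mixture $\tilde\Pi$ of the translates. Like the original theorem, our results concern these exact distributions and not the error of the sampler.

## 4. Theoretical Justification

We suppose that there is a measurable *score* $s$ with

$$\ell(\theta',x)-\ell(\theta,x)=\int_0^1 s(\theta+t(\theta'-\theta),x)\cdot(\theta'-\theta)\,dt .$$

A continuous gradient qualifies, and so does a bounded subgradient of a convex loss. We omit the argument $X\sim P$ inside expectations. Fix $\theta^*\in\Theta$ and put $R(\theta)=E[\ell(\theta)-\ell(\theta^*)]$.

The conditions involve a constant $K\ge1$ and two parameters, $B\in[1,\sqrt p]$ and $\alpha\in[1/2,1]$. They are required for all $\theta,\theta',\vartheta,\vartheta'\in\Theta$ and all unit vectors $u$.

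**A1.** $\Theta$ contains the ball of radius $1/(KB)$ about $\theta^*$. The function $R$ is twice continuously differentiable and, with $H=\nabla^2R(\theta^*)$,
$$R(\theta)\ge|\theta-\theta^*|^2/K,\qquad \|\nabla^2R(\theta)-H\|_{\rm op}\le KB|\theta-\theta^*| .$$

**A2.** We have $|s|\le K\sqrt p$, $\;E(u\cdot s(\theta))^2\le K$, $\;J:=\operatorname{Cov}s(\theta^*)\succeq I/K$, and
$$E|u\cdot(s(\theta)-s(\theta'))|\le K|\theta-\theta'| .$$

**A3.** $\log\pi$ is $K\sqrt p$-Lipschitz on $\Theta$.

**A4.** We have $E|s(\theta)-s(\theta')|^2\le Kp|\theta-\theta'|^{2\alpha}$ and
$$E\big[|u\cdot(s(\theta)-s(\theta'))|\,|\ell(\vartheta)-\ell(\vartheta')|\big]\le KB|\theta-\theta'|\,|\vartheta-\vartheta'| .$$

The score may jump, and no convexity of $\ell$ is assumed. Condition A4 only serves to sharpen the rates: **with $\alpha=1/2$ and $B=\sqrt p$ it follows from A2**, after $K$ is replaced by $4K^2$. To see this, average the last bound in A2 over a standard Gaussian direction to get $E|s(\theta)-s(\theta')|\le2K\sqrt p\,|\theta-\theta'|$, and use $|s|\le K\sqrt p$.

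Define
$$\eta=\frac{kp^{1+\alpha}}{n^{\alpha}}+\frac{B^2k^2p^2}{n},\qquad \Delta=\frac{B^2p^2}{m^2}+\frac1k\Big(\frac pm\Big)^{1+\alpha}.$$
Note that $n\Delta\le\eta$.

**Theorem 1.** *Assume A1–A4. There are constants $\varepsilon,C>0$, depending only on $K$, such that if $Bkp\le\varepsilon\sqrt n$, then*
$$E\big[\mathrm{TV}^2(\tilde\Pi,\Pi)+nW_2^2(\tilde\Pi,\Pi)\big]\le C\eta. \tag{1}$$
*Moreover, let $h:\mathbb R^p\to\mathbb R$ be such that $h$ and $\nabla h$ are 1-Lipschitz. Put $\sigma_h^2=\nabla h(\theta^*)^T(H^{-1}+H^{-1}JH^{-1})\nabla h(\theta^*)$. Then*
$$E\big(E_{\tilde\Pi}h-E_\Pi h\big)^2\le C\Delta, \tag{2}$$
$$E\big|\operatorname{Var}_{\tilde\Pi}h-\operatorname{Var}_\Pi h\big|\le C(\sqrt\eta+\eta)/n, \tag{3}$$
$$\Big|E\!\int(h(\theta)-h(\theta^*))^2\,Q(d\theta)-\frac{\sigma_h^2}n\Big|\le C(\sqrt\eta+\eta)/n,\qquad Q\in\{\Pi,\tilde\Pi\}. \tag{4}$$

**Corollary.** *Let $K$ be fixed. The left side of (1) tends to zero in either of these cases:*

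1. *A1–A3 hold with $B=\sqrt p$, and $k^2p^3=o(n)$;*
2. *A1–A4 hold with $\alpha=B=1$, and $k^2p^2=o(n)$.*

For fixed $p$, both conditions read $k=o(\sqrt n)$, with no logarithmic loss. For fixed $p$ and $\alpha=1$, bound (2) is the original $O(m^{-2})$, and (3)–(4) replace the original $o(n^{-1})$ by $O(kn^{-3/2})$. When $H$ and $J$ both equal the Fisher information, $\sigma_h^2$ is the original constant. Vector-valued $h$ can be treated coordinatewise.

The next result shows that kinks impose their own limit on $k$. In the *Laplace one-way layout*, $X=(A,Y)$, where $A$ is uniform on $\{1,\dots,p\}$ and $Y-\sqrt p\,\theta_A$ is an independent standard Laplace variable. Take $\ell=|Y-\sqrt p\,\theta_A|$, $\theta^*=0$, and the uniform prior on $\Theta=[-p^{-1/2},p^{-1/2}]^p$. The model is correctly specified, and each $\mu_j$ is unbiased by symmetry.

**Theorem 2.** *This model satisfies A1–A3 with $B=\sqrt p$ and an absolute $K$. Let $Q$ be an equally weighted mixture of arbitrary, possibly data-dependent, translates of $\Pi_1,\dots,\Pi_k$, where $k\ge2$.*

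*(a) If $p=1$ and $k/\sqrt n\to\lambda\in(0,\infty)$, then $\liminf E\,\mathrm{TV}(Q,\Pi)>0$.*

*(b) If $p^3+k^2p=o(n)$ and $kp^{3/2}/(\sqrt n\log k)\to\infty$, then $E\,\mathrm{TV}(Q,\Pi)\to1$.*

Thus no correction of the centre removes this limit. This differs from the smooth setting of Li, Srivastava and Dunson (2017), where unbiasedness removes the limit on $k$.

**Theorem 3.** *For every $p$ and $B\in[1,\sqrt p]$, there are a loss, a prior and a law $P$ satisfying A1–A4, with $\alpha=1$ and an absolute $K$, for which*
$$nE\,W_2^2(\tilde\Pi,\Pi)\ge cB^2k^2p^2/n$$
*whenever $k\ge k_0$ and $Bkp\le\varepsilon\sqrt n$. Here $c>0$ and $k_0$ are absolute constants.*

The rate in (1) is therefore attained when $\alpha=1$. The choices $B=\sqrt p$ and $B=1$ show that neither $o(n)$ in the Corollary can be weakened to $O(n)$. All proofs are in the Appendix.

## 5. Examples

In both examples $X=(V,Y)$, with $|V|\le C\sqrt p$, $EVV^T\succeq I/C$ and $E|u\cdot V|^3\le C$ for all unit $u$. The set $\Theta$ is a ball of fixed radius about the origin, $\theta^*$ stays away from its boundary, and the prior satisfies A3.

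**Example 1 (quantile and Huber regression).** Let $Y=V\cdot\theta^*+e$, where $e$ is independent of $V$ and has a fixed bounded Lipschitz density $f$. Let $\ell=\rho(Y-V\cdot\theta)$, where $\rho$ is convex and 1-Lipschitz with right derivative $\psi$. Suppose that $E\psi(e)=0$, $E\psi(e)^2>0$ and $\int f\,d\psi>0$. Then
$$E|\psi(e-a)-\psi(e-b)|\le2\|f\|_\infty|a-b|,\qquad \nabla^2R(\theta)=E\Big[VV^T\!\!\int f\big(t+V\cdot(\theta-\theta^*)\big)\,d\psi(t)\Big].$$
Hölder's inequality and the convexity of $R$ give A1, A2 and A4 with $B=1$ and $\alpha=1/2$. If $\psi$ is Lipschitz, we may take $\alpha=1$. So $k^2p^3=o(n)$ suffices for quantile regression, and $k^2p^2=o(n)$ suffices for Huber regression.

**Example 2 (logistic regression).** In the correctly specified model, the loss has three bounded derivatives in $V\cdot\theta$. The conditions hold with $\alpha=B=1$, and the left side of (1) is $O(k^2p^2/n)$ when $kp\le\varepsilon\sqrt n$.

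## 6. Discussion

- Under A1–A3, the unmodified algorithm recovers the whole posterior when $k^2p^3=o(n)$. Only the expected loss needs to be smooth.
- Laplace regularity does not require a bounded score or a compact parameter space, so the two sets of conditions are not nested.
- The thresholds are sharp over the stated classes, and the rate is sharp for $\alpha=1$. We do not claim that the rate $\eta$ is sharp below the threshold when $\alpha<1$.

## Appendix: Proofs

Constants $c,C$ depend only on $K$ unless indicated, and $\varepsilon$ is chosen last. Put
$$L=K\sqrt p,\qquad \delta=\sqrt{p/n},\qquad r_0=1/(KB).$$
The definition of the score and A1–A2 give the following facts:

- $s=\nabla\ell$ for almost every $\theta$, and $Es=\nabla R$;
- $\|\nabla^2R\|_{\rm op}\le K$ and $H\succeq2I/K$;
- $E(\ell(\theta)-\ell(\theta'))^2\le K|\theta-\theta'|^2$;
- $\operatorname{diam}\Theta\le2KL$.

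We use two published inequalities for a Gaussian law $\gamma$ whose precision matrix is at least $\kappa I$. The first is $W_2^2(Q,\gamma)\le(2/\kappa)\mathrm{KL}(Q\|\gamma)$ (Talagrand, 1996). The second is the log-Sobolev inequality for the conditioned law $\gamma^\Theta=\gamma(\cdot\mid\Theta)$, with $\Theta$ convex (Bobkov and Ledoux, 2000). For a Lipschitz log-density ratio it states that
$$\mathrm{KL}(Q\|\gamma^\Theta)\le\frac1{2\kappa}\int\Big|\nabla\log\frac{dQ}{d\gamma^\Theta}\Big|^2dQ .$$

### A.1 Concentration of a powered posterior

A union bound over the possible locations of a subset posterior would cost a logarithm. We avoid this by weighting each location with the probability that the posterior lands there. The first two lemmas provide the weights.

**Lemma 1.** *Let $V_1,\dots,V_m$ be i.i.d. in $\mathbb R^p$, with $|V_i|\le L$ and $\operatorname{Cov}V_i\succeq\kappa I$. For $\rho\ge4Lp$,*
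$$\Pr\Big(\Big|\sum V_i\Big|\le\rho\Big)\le\big(C_\kappa\rho/\sqrt{mp}\big)^p .$$

*Proof.* Let $\phi$ be the characteristic function of $V_1$. For $|y|\le1/(2L)$,
$$|\phi(y)|^2=E\cos(y\cdot(V_1-V_2))\le e^{-\kappa|y|^2/2}.$$
Put $a=\rho/\sqrt p$, and let $a\zeta$ be the sum of two independent uniform vectors on $[-1,1]^p$. Then $|\zeta|\le1/(2L)$, and the density of $\zeta$ is at most $(a/2)^p$. Its characteristic function is nonnegative, and is at least $2^{-p}$ on $[-a,a]^p$. Hence $\sum V_i$ falls in any given translate of this cube with probability at most
$$2^pE|\phi(\zeta)|^m\le a^p\!\int e^{-m\kappa|y|^2/4}dy=(C_\kappa a/\sqrt m)^p.$$
By comparison of volumes, $C^p$ such cubes cover the ball of radius $a\sqrt p$. ∎

**Lemma 2.** *Let $T\ni0$ be a subset of the ball of radius $t$ about $0$ in $\mathbb R^p$. Suppose that $f(0,x)=0$ and, for $v,v'\in T$,*
$$|f(v,x)-f(v',x)|\le b|v-v'|,\qquad E(f(v)-f(v'))^2\le\sigma^2|v-v'|^2.$$
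*Put $F(v)=\sum_{i\le m}\{f(v,X_i)-Ef(v)\}$. Let $\mathcal E$ be an event with $Q^{\otimes m}(\mathcal E)\le\beta$ for every probability law $Q\ge e^{-2}P$. Then, for $z\ge p$,*
$$\Pr\Big(\mathcal E,\ \sup_T|F|>Ct(\sigma\sqrt{mz}+bz)\Big)\le\beta e^{-z},$$
*where $C$ is absolute.*

*Proof.* Let $g$ be the centred version of $f(v)-f(v')$, and let $|\lambda|\le1/(2b|v-v'|)$. The law $Q\propto e^{\lambda g}P$ satisfies $Q\ge e^{-2}P$, so
$$E\big[1_{\mathcal E}e^{\lambda\sum g(X_i)}\big]=Q^{\otimes m}(\mathcal E)\,(Ee^{\lambda g})^m\le\beta e^{m\lambda^2\sigma^2|v-v'|^2}.$$
Optimizing over $\lambda$ gives
$$\Pr\big(\mathcal E,\ |F(v)-F(v')|>C|v-v'|(\sigma\sqrt{my}+by)\big)\le2\beta e^{-y}.$$
For $l\ge1$ take a $2^{-l}t$-net of $T$ with at most $e^{2lp}$ points, and take $\{0\}$ for $l=0$. Link each point of level $l$ to a nearest point of level $l-1$, and apply the last bound with $y=5lz$. The probabilities sum to at most $2\beta\sum_{l\ge1}e^{-3lz}\le\beta e^{-z}$. Summing the increments along chains completes the proof. ∎

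From now on assume A1–A4 and $Bkp\le\varepsilon\sqrt n$. Put
$$U_r(\theta)=k\sum_{i\le r}\ell(\theta,X_i)-\log\pi(\theta).$$
The bracket $\langle\cdot\rangle_r$ averages over independent draws $\theta,\theta_1,\theta_2,\dots$ from the law proportional to $e^{-U_r}$ on $\Theta$.

**Lemma 3.** *For $m/2\le r\le2m$ and $q\ge1$,*
$$E\langle e^{c|\theta_1-\theta_2|/\delta}\rangle_r\le C,\qquad E\langle|\theta-\theta^*|^q\rangle_r\le C_q(p/m)^{q/2},\qquad E|\langle\nabla U_r\rangle_r|^2\le C .$$

*Proof.* Replacing $m$ by $r$ changes $n=km$ by at most a factor of two, so we may take $r=m$. Write $S(\theta)=\sum_{i\le m}\ell(\theta,X_i)$ and $S'(\theta)=\sum_{i\le m}s(\theta,X_i)$. Fix $z\in[p,\sqrt n]$, and note that $B^2z/m\le pz/m\le\varepsilon$. Put
$$a=C_1\sqrt{z/m},\qquad t=C_2\big(\sqrt{z/n}+Lz/m\big),$$
with $C_1,C_2\ge1$ chosen below.

*Step 1: the location.* Let $F(\theta)=S(\theta)-S(\theta^*)-mR(\theta)$. For each $j\ge0$, apply Lemma 2 with the sure event, $\beta=1$, radius $2^ja$ and level $z+j$. Since $Lz\le K\sqrt{mz}$, the resulting bound on $|F|$ is $C(1+j)2^jma^2/C_1$. Fix $C_1$ large. Outside an event of probability $2e^{-z}$, we then have
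$$|F(\theta)|\le m\max(|\theta-\theta^*|,a)^2/(2K)\quad\text{for all }\theta\in\Theta. \tag{5}$$
By A1, any minimizer $\hat\theta$ of $S$ then lies within $a$ of $\theta^*$.

*Step 2: the local shape.* We claim that, outside an event of probability $Ce^{-z}$, some $\theta^\circ$ within $a$ of $\theta^*$ satisfies
$$\begin{aligned}S(\theta)-S(\theta^\circ)&\le Cmt^2&&\text{if }|\theta-\theta^\circ|\le t,\\ S(\theta)-S(\theta^\circ)&\ge cm|\theta-\theta^\circ|^2&&\text{if }|\theta-\theta^\circ|\ge Ct.\end{aligned}\tag{6}$$
If $t\ge a$, this follows from (5) with $\theta^\circ=\theta^*$. Suppose that $t<a$.

For small $\varepsilon$, the ball of radius $9a$ about $\theta^*$ lies in $\Theta$, and on it $\nabla^2R\succeq I/K$. On this ball we also have $\operatorname{Cov}s(\theta)\succeq I/(4K)$, because
$$E\{u\cdot(s(\theta)-s(\theta^*))\}^2\le2LK|\theta-\theta^*|\le C\sqrt\varepsilon.$$

Let $\mathcal N$ be a $t$-net of the ball of radius $a$ about $\theta^*$, with at most $(3a/t)^p$ points. Let $j_0$ be the least integer with $2^{j_0}t\ge4a$. For $\theta^\circ\in\mathcal N$, let $Y(v)$ be the centred version of $S(\theta^\circ+v)-S(\theta^\circ)-v\cdot S'(\theta^\circ)$. Say that $\theta^\circ$ *fails at scale* $j\in\{0,\dots,j_0\}$ if
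$$\sup_{|v|\le2^jt}|Y(v)|>m4^jt^2/(16K).$$
By A2, Lemma 2 applies to $Y$ at this scale with $b=2L$ and $\sigma^2=2KL2^jt$. Since $Lz\le mt/C_2$, its bound at level $M2^jz$ is at most $Cm4^jt^2(\sqrt{M/C_2}+M/C_2)$. Hence, for any $M\ge1$ and any sufficiently large $C_2=C_2(M,K)$,
$$\Pr(\mathcal E,\ \theta^\circ\text{ fails at scale }j)\le\beta e^{-M2^jz} \tag{7}$$
for all $\mathcal E,\beta$ as in Lemma 2.

Choose $\theta^\circ\in\mathcal N$ within $t$ of $\hat\theta$. Suppose that it does not fail at a scale $j\ge1$, and put $\rho=2^jt$. Compare $\hat\theta$ with the point at distance $\rho$ from $\theta^\circ$ in the direction $-S'(\theta^\circ)$. This gives
$$-t|S'(\theta^\circ)|-Km\rho^2\le S(\hat\theta)-S(\theta^\circ)\le-\rho|S'(\theta^\circ)|+Km\rho^2,$$
and therefore
$$|S'(\theta^\circ)|\le4Km2^jt. \tag{8}$$

Thus, if the largest scale at which $\theta^\circ$ fails is $j<j_0$, the event $\mathcal E=\{|S'(\theta^\circ)|\le8Km2^jt\}$ occurs. For each fixed net point, Lemma 1 applies to this event under every $Q\ge e^{-2}P$. Indeed, $\operatorname{Cov}_Q\succeq e^{-2}\operatorname{Cov}_P$ and $mt\ge Lp$. We may therefore take $\beta=(C2^jt\sqrt{m/p})^p$, and then
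$$|\mathcal N|\beta\le\big(C2^j\sqrt{z/p}\big)^p\le e^{C_32^jz}.$$
Here $t$ has cancelled, so $C_3\ge1$ does not depend on $C_2$. For $j=j_0$ use the sure event and $|\mathcal N|\le2^{j_0p}\le e^{2^{j_0}z}$.

Now fix $M=C_3+1$, and then $C_2$. Sum (7) over net points and scales. The probability that (5) holds and the chosen point fails at some scale is at most $\sum_je^{-2^jz}\le2e^{-z}$.

If the chosen point fails at no scale, then $|Y(v)|\le m\max(|v|,t)^2/(4K)$ for $|v|\le4a$. Also $|S'(\theta^\circ)|\le8Kmt$ by (8). Together with $I/K\preceq\nabla^2R\preceq KI$, these bounds give (6) for $|\theta-\theta^\circ|\le4a$. They also give
$$S(\theta^\circ)\le S(\hat\theta)+Cmt^2\le S(\theta^*)+Cmt^2 .$$
If $|\theta-\theta^\circ|>4a$, then $|\theta-\theta^*|\ge\frac34|\theta-\theta^\circ|$, so (5) gives $S(\theta)-S(\theta^\circ)\ge cm|\theta-\theta^\circ|^2-Cmt^2$. This proves (6).

*Step 3: integration.* For small $\varepsilon$, the ball of radius $t$ about $\theta^\circ$ lies in $\Theta$. By A3 and $L\le Knt$, the bounds (6) hold with $(U_m,n)$ in place of $(S,m)$, with new constants. The posterior mass of $\{|\theta-\theta^\circ|>C_4t\}$ is thus at most
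$$e^{Cnt^2-cC_4^2nt^2/2}\;\frac{\int e^{-cn|v|^2/2}\,dv}{\operatorname{vol}\{|v|\le t\}} .$$
Since $nt^2\ge z\ge p$, the fraction is at most $C^p$, and the whole expression is at most $e^{-z}$ for large $C_4$.

Next, $t\le C\sqrt{z/m}$. Also $t\le C\delta z/p$, because $kp\le\sqrt n$. So, jointly over the data and the draws,
$$\Pr(|\theta_1-\theta_2|>C\delta z/p)+\Pr\big(|\theta-\theta^*|>C\sqrt{z/m}\big)\le Ce^{-z},\qquad p\le z\le\sqrt n .$$
Integrate these tails, and use $\operatorname{diam}\Theta\le C\delta\sqrt n$ on the remaining event of probability $Ce^{-\sqrt n}$. This proves the first two assertions.

Since $B^2p/m\le\varepsilon B/\sqrt n\le n^{-1/4}$, Markov's inequality gives
$$E\langle1\{|\theta-\theta^*|>r_0/2\}\rangle_m+\Pr(|\langle\theta\rangle_m-\theta^*|>r_0/2)\le C_qn^{-q/8}. \tag{9}$$
Let $\chi$ be a $(2/r_0)$-Lipschitz cutoff with values in $[0,1]$, equal to one within $r_0/2$ of $\theta^*$ and zero beyond $r_0$. Integration by parts gives $\langle\nabla U_m\rangle_m=\langle\nabla\chi+(1-\chi)\nabla U_m\rangle_m$. Since $|\nabla U_m|\le(n+1)L$, the last assertion follows from (9). ∎

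### A.2 Leaving one observation out

Define
$$g(\theta,\vartheta,x)=s(\theta,x)-s(\vartheta,x)-\nabla R(\theta)+\nabla R(\vartheta),\qquad G_r(\theta,\vartheta)=\sum_{i\le r}g(\theta,\vartheta,X_i).$$

**Lemma 4.** *We have*
$$E\langle|G_m(\theta_1,\theta_2)|^2\rangle_m\le C\{mp(p/n)^\alpha+B^2p^2\}, \tag{10}$$
$$E\langle|G_m(\theta_1,\theta^*)|^2\rangle_m\le C\{mp(p/m)^\alpha+B^2kp^2\}, \tag{11}$$
$$|E\langle\theta\rangle_m-\theta^*|\le CBp/m. \tag{12}$$

*Proof.* Write $\nu=\langle\cdot\rangle_{r-1}$ and $\ell=\ell(\cdot,X_r)$. Adding $X_r$ multiplies the posterior density by $w=e^{-k\ell}/\nu(e^{-k\ell})$. Put
$$W=w(\theta_1)w(\theta_2),\qquad D=\ell(\theta_1)-\ell(\theta_3)+\ell(\theta_2)-\ell(\theta_4),\qquad\tau=|\theta_1-\theta_3|+|\theta_2-\theta_4|.$$
Let $\nu'$ average over $\theta_3,\theta_4$ only. Then $1/W=\nu'(e^{kD})$, and Jensen's inequality gives $W\le\nu'(e^{-kD})$. Since $1-W\le1/W-1$ and $|D|\le L\tau$,
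$$W\le\nu'(e^{kL\tau}),\qquad|W-1|\le k\,\nu'(|D|e^{kL\tau}). \tag{13}$$
The same bounds hold for $w(\theta_1)$, with $D=\ell(\theta_1)-\ell(\theta_3)$. Because $kL\delta\le K\varepsilon$, Lemma 3 shows that $E\nu(e^{4kL\tau})\le C$ for small $\varepsilon$.

For (10) take $\vartheta=\theta_2$ and $\rho=\delta$. For (11) take $\vartheta=\theta^*$ and $\rho=\sqrt{p/m}$. Suppress the arguments $(\theta_1,\vartheta)$ and put $a_r=E\langle|G_r|^2\rangle_r$. Let $E_r$ integrate over $X_r$ only. By exchangeability and $E_rg(X_r)=0$,
$$a_r=r\,E\nu\big(E_r[|g(X_r)|^2W]\big)+r\,E\nu\big(G_{r-1}\cdot E_r[g(X_r)(W-1)]\big).$$
Centring the score increments changes only the constant in A4. Hence (13) gives
$$E_r[|g|^2W]\le Cp|\theta_1-\vartheta|^{2\alpha}\nu'(e^{kL\tau}),\qquad |E_r[g(W-1)]|\le CBk|\theta_1-\vartheta|\,\nu'(\tau e^{kL\tau}).$$
By Lemma 3 and Hölder's inequality, for $\lceil m/2\rceil<r\le m$,
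$$a_r\le Cmp\rho^{2\alpha}+CBn\rho\delta\sqrt{a_{r-1}}\le C(mp\rho^{2\alpha}+B^2np\rho^2)+\tfrac12a_{r-1}.$$
Iterate this inequality. The initial value contributes at most $2^{-\lfloor m/2\rfloor}16L^2m^2\le Cp$, which is absorbed. This proves (10) and (11).

For (12) take $r=m+1$ and write $s=s(\cdot,X_r)$. Exchangeability, A3 and the last bound of Lemma 3 give $|E\langle s\rangle_r|\le C\sqrt p/n$. Since $\nu(w-1)=0$,
$$\langle s\rangle_r-\nu(s)=\nu\big[(s(\theta_1)-s(\theta_2))(w(\theta_1)-1)\big].$$
By (13), A4 and Lemma 3, the expectation of this vector has norm at most $CBk\delta^2=CBp/m$. Finally, by A1 and Lemma 3, $E\nu(s)=E\langle\nabla R\rangle_m$ is within $CBp/m$ of $H(E\langle\theta\rangle_m-\theta^*)$. ∎

### A.3 Proof of Theorem 1

Write $\gamma_y=N(y,(nH)^{-1})$, and set
$$\xi_j=-\frac1mH^{-1}\sum_{i\in I_j}s(\theta^*,X_i),\qquad e_j=\mu_j-\theta^*-\xi_j .$$

**Lemma 5.** *We have*
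$$E\,\mathrm{KL}(\Pi_j\|\gamma_{\mu_j})\le C\eta,\qquad|Ee_j|\le\frac{CBp}m,\qquad E|e_j|^2\le C\Big\{\Big(\frac pm\Big)^{1+\alpha}+\frac{B^2kp^2}{m^2}\Big\}.$$

*Proof.* Relabel so that $I_j=\{1,\dots,m\}$, and drop the subscript $m$. Put $Z(\theta)=\nabla U(\theta)-nH(\theta-\mu_j)$. Then
$$\langle|Z|^2\rangle=|\langle\nabla U\rangle|^2+\tfrac12\langle|Z(\theta_1)-Z(\theta_2)|^2\rangle .$$
By A1 and A3,
$$|Z(\theta_1)-Z(\theta_2)|\le k|G(\theta_1,\theta_2)|+nKB(|\theta_1-\theta^*|+|\theta_2-\theta^*|)|\theta_1-\theta_2|+2L .$$
The log-Sobolev inequality, Lemma 3 and (10) now give
$$E\,\mathrm{KL}(\Pi_j\|\gamma^\Theta_{\mu_j})\le\frac CnE\langle|Z|^2\rangle\le C\Big\{\frac{kp^{1+\alpha}}{n^\alpha}+\frac{B^2k^2p^2}n+\frac{B^2p^2}m+\frac pn\Big\}\le C\eta .$$

Removing the conditioning on $\Theta$ adds $-\log\gamma_{\mu_j}(\Theta)$. If $|\mu_j-\theta^*|\le r_0/2$, this term is at most $CB^2p/n$ by Chebyshev's inequality. It is always at most $Cn^2$, as one sees by integrating the density over the ball in A1. By (9), its expectation is at most $C\eta$.

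The bound on $Ee_j$ is (12). For the last bound, use the identity
$$n^{-1}\langle\nabla U+\nabla\log\pi\rangle=He_j+\langle\nabla R(\theta)-H(\theta-\theta^*)\rangle+m^{-1}\langle G(\theta,\theta^*)\rangle .$$
The left side has $L^2$ norm at most $C\sqrt p/n$. The middle term on the right has $L^2$ norm at most $CBp/m$. Inequality (11) controls the last term. ∎

*Proof of Theorem 1.* Lemma 5 also applies with $(k,m)=(1,n)$, that is, to $\Pi$. Denote the corresponding vectors by $\xi$ and $e$. Since $\xi=k^{-1}\sum\xi_j$ and the $e_j$ are i.i.d.,
$$E|\hat\mu-\mu|^2\le2|Ee_1|^2+\frac2kE|e_1|^2+2E|e|^2\le C\Delta. \tag{14}$$
Convexity and translation invariance of the divergence give $E\,\mathrm{KL}(\tilde\Pi\|\gamma_{\hat\mu})\le C\eta$. Also
$$E\,\mathrm{KL}(\gamma_{\hat\mu}\|\gamma_\mu)\le Cn\Delta\le C\eta,\qquad E\,\mathrm{KL}(\Pi\|\gamma_\mu)\le C\eta.$$
The inequalities of Pinsker and Talagrand, followed by the triangle inequality, prove (1).

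We have $|E_\Pi h-h(\mu)|\le\frac12\operatorname{tr}\operatorname{Cov}\Pi$ and $|E_{\tilde\Pi}h-h(\hat\mu)|\le\frac1{2k}\sum_j\operatorname{tr}\operatorname{Cov}\Pi_j$. By Lemma 3, both right sides have second moment at most $C\delta^4\le C\Delta$. Thus (14) proves (2).

The standard deviation of $h$ is 1-Lipschitz in $W_2$. Under $\gamma_\mu$ it is at most $C/\sqrt n$, by the Gaussian Poincaré inequality. Since $EW_2^2(Q,\gamma_\mu)\le C\eta/n$ for both choices of $Q$, (3) follows.

Finally, $E|e|^2\le C\eta/n$, so $EW_2^2(Q,\gamma_{\theta^*+\xi})\le C\eta/n$ too. A draw from $\gamma_{\theta^*+\xi}$ has the form $\theta^*+\xi+\zeta$, with $\zeta\sim\gamma_0$ independent of the data. The variable $\nabla h(\theta^*)\cdot(\xi+\zeta)$ has $L^2$ norm $\sigma_h/\sqrt n$. The Taylor remainder has $L^2$ norm at most $(E|\xi+\zeta|^4)^{1/2}\le Cp/n\le C\sqrt{\eta/n}$. Therefore
$$\Big|\Big(E\!\int(h-h(\theta^*))^2dQ\Big)^{1/2}-\frac{\sigma_h}{\sqrt n}\Big|\le C\sqrt{\eta/n}.$$
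Since $\sigma_h\le C$, this proves (4). ∎

The Corollary follows by substitution. In its first case, $\eta=v+v^2$ with $v=kp^{3/2}/\sqrt n$.

### A.4 Proof of Theorem 2

In this model $\nabla^2R(\theta)=\operatorname{diag}(e^{-\sqrt p|\theta_a|})$. The score has one nonzero coordinate, namely $-\sqrt p\operatorname{sign}(Y-\sqrt p\,\theta_A)$ in position $A$. Hence $H=J=I$ and
$$E|u\cdot(s(\theta)-s(\theta'))|\le\sum_a|u_a||\theta_a-\theta_a'|\le|\theta-\theta'|.$$
Conditions A1–A3 follow. In both parts $p^3=o(n)$, so Lemma 5 with $k=1$ gives $E\,\mathrm{TV}(\Pi,\gamma_\mu)\to0$. It remains to compare $Q$ with $\gamma_\mu$.

Put $n'=n/p$ and $N=\sqrt{n'}/k$, and use the coordinates $y=\sqrt n\,\theta_a$. Then $\gamma_\mu$ is a product of unit-variance normal laws. Each $\Pi_j$ is a product of log-concave densities
$$f(y)\propto\exp\Big(-\frac1N\sum_{i=1}^r|y_i-y|\Big),\qquad|y|\le\sqrt{n'},$$
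where $y_i=\sqrt{n'}\,Y_i$ are the $r$ rescaled responses of subset $j$ with label $a$.

Let $b$ be the order statistic of rank $\lceil r/2\rceil$ among the $y_i$. For large $r$, the event $|b|\le\sqrt{n'}/2$ has probability at least $1/2$, and on it $b$ is a mode of $f$. Given $b$, the $\lfloor r/2\rfloor$ larger observations are distributed as an i.i.d. sample from their law conditioned to exceed $b$.

*(a)* Here $r=m$ and $N=m/\sqrt n\to1/\lambda$. Constants may depend on $\lambda$. Fix $t\ge1$. For large $n$, with probability at least $ce^{-Ct}$, we have $|b|\le\sqrt n/2$ and no observation lies in $(b,b+4t]$. On this event $f\ge e^{-4t/N}\max f$ throughout $[b,b+4t]$. Consequently $f$ has mass at least $e^{-4t/N}/2$ outside *every* interval of length $2t$. Whatever the translations,
$$E\,Q(\sqrt n|\theta-\mu|>t)\ge ce^{-Ct},\qquad\text{whereas}\qquad\gamma_\mu(\sqrt n|\theta-\mu|>t)\le2e^{-t^2/2}.$$
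A large fixed $t$ proves (a).

*(b)* Now $N\to\infty$. Let $\varphi$ be the standard normal density, and put
$$d(f)=\inf_x\|\sqrt f-\sqrt{\varphi(\cdot-x)}\|_2.$$
Log-concave densities that converge weakly to $\varphi$ converge to it uniformly (Cule and Samworth, 2010, Proposition 2). Hence there is an absolute $d_0>0$ with the following property. If $\|\sqrt f-\sqrt{\varphi(\cdot-x)}\|_2<d_0$ and $b$ is a mode of $f$, then both densities are bounded below by an absolute positive constant on $[b,b+1]$.

Fix a smooth nonzero $\chi\ge0$ with compact support in $(0,1)$, and put $T=\sum_i\chi(y_i-b)$. In the interior of the support, $(\log f)''=-(2/N)\sum_i\delta_{y_i}$, while $(\log\varphi)''=-1$. Integrate the difference of the two log-densities against $\chi''(\cdot-b)$. If $b$ is a mode and $d(f)<d_0$, we obtain
$$\Big|\frac{2T}N-\int\chi\Big|\le C\,d(f). \tag{15}$$

Call a label *typical* for subset $j$ if $m/(2p)\le r\le2m/p$. Condition on such an $r$ and on $b$, with $|b|\le\sqrt{n'}/2$. Then $T$ is a sum of bounded i.i.d. variables, with variance of order $r/\sqrt{n'}\asymp N$. By the Berry–Esseen theorem, $|T-\frac N2\int\chi|\ge c\sqrt N$ with conditional probability at least $1/2$. So (15) gives $E[d(f)^2\mid r]\ge c/N$ for each typical label.

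The Hellinger affinity $\int\sqrt{fg}$ between $f$ and any unit-variance normal density $g$ is at most $1-d(f)^2/2$. Affinities multiply over coordinates, and the square root is subadditive. Hence
$$1-\mathrm{TV}(Q,\gamma_\mu)\le\int\sqrt{dQ\,d\gamma_\mu}\le k^{-1/2}\sum_{j=1}^k\prod_{a=1}^p\big(1-d(f_{ja})^2/2\big).$$
Each count $r$ is binomial with mean $m/p=kN^2$. By the inequalities of Chebyshev and Markov, more than half the labels of a given subset are atypical with probability at most $8/(kN^2)$. Given the labels, the factors in each product are independent. The expectation of the right side is therefore at most
$$\sqrt k\,\big\{e^{-cp/N}+8/(kN^2)\big\}.$$
This tends to zero, because $p/N=kp^{3/2}/\sqrt n$. ∎

### A.5 Proof of Theorem 3

Let $X$ be uniform on $\{-1,1\}^p$. Let $\Theta$ be the ball of radius $1/(2B)$ about $\theta^*=0$, with the uniform prior. Writing $\theta^{(1)}$ for the first coordinate, set
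$$\ell(\theta,x)=R(\theta)-x\cdot\theta,\qquad R(\theta)=\tfrac12|\theta|^2-\tfrac B6\theta^{(1)}|\theta|^2 .$$
Then $\|\nabla^2R(\theta)-I\|_{\rm op}\le B|\theta|\le1/2$, and the score increments are nonrandom. So A1–A4 hold with $\alpha=1$ and an absolute $K$.

By Lemma 3, $\langle\nabla R\rangle_m$ differs from the subset average $\bar X$ by at most $C/n$ in $L^2$. Since $|\nabla R(\theta)|\le\frac32|\theta|$ and $E|\bar X|^2=p/m$, we get $E\langle|\theta|^2\rangle_m\ge cp/m-C/n^2$. Taking the expectation of the first coordinate of $\langle\nabla R\rangle_m-\bar X$ gives
$$E\langle\theta^{(1)}\rangle_m=\frac B6E\big\langle|\theta|^2+2(\theta^{(1)})^2\big\rangle_m+O(1/n).$$
The same identity for the full posterior, together with Lemma 3, gives $|E\mu^{(1)}|\le CBp/n$. Thus, for $k\ge k_0$,
$$E(\hat\mu^{(1)}-\mu^{(1)})\ge cBp/m-CBp/n\ge c'Bp/m .$$
Since $W_2(\tilde\Pi,\Pi)\ge|\hat\mu-\mu|$, the theorem follows. ∎
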